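# How Long Does the Integer Feasibility Game Last? Shortest Plays on Multiway Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

How many moves does a perfect player need to win the integer feasibility game of Wu and De Loera? The positions are nonnegative integer tables with fixed axial margins, and a move changes every entry by at most one. Two tables at $\ell_\infty$-distance $k$ are therefore at least $k$ moves apart. For 2-way tables this bound is exact, by total unimodularity. That argument fails for 3-way tables, whose polytopes contain every rational polytope as a face. We prove that $193k$ moves nevertheless suffice, whatever the format and the margins, and that $32(d-1)^3k$ moves suffice for $d$-way tables. We then find the best factor in long games. For $l\times m\times n$ tables with $l\le m\le n$, with $m$ and the margins large, it is $1+\Theta\big(1/(n\sqrt{lm})\big)$. The Gröbner basis moves of Wu and De Loera cannot achieve these bounds, even when played in parallel: on $n\times n\times n$ tables they may need $\Omega(n^{1/4})$ rounds to win a game that can be won in one move.

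## Introduction

Wu and De Loera (2022) turned integer feasibility into a one-player game. By a theorem of De Loera and Onn (2004), a rational polytope can be rewritten, together with its integer points, as a face of a 3-way axial transportation polytope. The player starts from a table with the right margins and tries to empty a set of forbidden cells. To keep episodes short, their 2-way agent may play any array with entries in $\{-1,0,1\}$ and zero margins. They name 3-way tables as the next stage. Gvozdanović and Petrović (2024) later adapted the approach to sampling.

We ask how short the episodes really become with these moves. A player who must change some entry by $k$ needs at least $k$ moves. Can the margins force a much longer detour?

There is reason to expect so. The segment $\{y\ge0: y_2=2^qy_1,\ y_1+y_3=1\}$ has exactly two integer points. Its encoding gives two tables, exponentially far apart, such that no other table with the same margins lies entrywise between them. The closest general result we know is due to Stanley and Windisch (2016, Proposition 3.7). For a fixed matrix and Markov basis, they bound the distance between two points of a fiber by a constant times the norm of their difference. Their constant is defined through the Graver basis and depends on the format. The quadratic diameter bound of De Loera, Kim, Onn and Santos (2009) concerns a different graph, the 1-skeleton of the polytope.

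We show that the detour costs at most a factor independent of the format (Theorem 1). This requires moves beyond those lifted from 2-way tables (Theorem 2). In long games the factor tends to $1$ as the number of cells grows, and we determine the rate (Theorem 3). These results concern the length of an optimal play. Finding a winning table remains NP-hard.

## Basic notions: tables, moves and blocks

Fix a *format* $n_1\ge n_2\ge\dots\ge n_d\ge2$. The set of *cells* is $X=[n_1]\times\dots\times[n_d]$, and $N=|X|$. An *array* is a function $z:X\to\mathbb R$, and $z(Y)$ denotes its sum over $Y\subseteq X$. A *slice in direction $i$* is obtained by fixing coordinate $i$. A *line in direction $i$* is obtained by fixing all other coordinates. The *margins* of an array are its slice sums.

A *table* is a nonnegative integer array, which we also view as a collection of tokens placed on cells. A *unit array* has entries in $\{-1,0,1\}$. A *move* is a unit array with zero margins, and $\mathcal A$ is the set of moves. For tables $s,t$ with the same margins, $\operatorname{dist}(s,t)$ is the least number of moves leading from $s$ to $t$ through tables. Clearly $\operatorname{dist}(s,t)\ge\|s-t\|_\infty$. All constants hidden in $O(\cdot)$ are absolute.

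A move is *flat* if it sums to zero on every line of some one direction. Flat moves are really 2-way moves. Our first lemma is a case of the integer decomposition property of totally unimodular systems (Baum and Trotter 1978).

**Lemma 1.** *If two tables $s,t$ have the same margins and the same sum on every line in direction $i$, then they are joined by $\|s-t\|_\infty$ flat moves.*

In particular $\operatorname{dist}(s,t)=\|s-t\|_\infty$ when $d=2$. From now on $d\ge3$.

A *block of level $j$*, for $0\le j\le d$, is obtained by fixing the first $j$ coordinates. Thus $X$, the slices in direction 1, and the single cells are all blocks. Any two blocks are nested or disjoint. Put
$$\|z\|_*=\max\{|z(B)|: B\text{ a block}\}.$$
This norm can be far larger than $\|z\|_\infty$. We use it only for rounding errors.

**Lemma 2.** *Two tables $s,t$ with the same margins are joined by at most $(2d-3)\|s-t\|_*$ flat moves.*

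The next lemma is the rounding method of Beck and Fiala (1981), with a nested family of constraints retained in the manner of Király, Lau and Singh (2012).

**Lemma 3.** *Let $y$ be an array and let $q\in\{\lfloor y(X)\rfloor,\lceil y(X)\rceil\}$. There is an integer array $\hat y$ with total $q$ such that $\hat y(B)\in\{\lfloor y(B)\rfloor,\lceil y(B)\rceil\}$ for every block $B$, and $|\hat y(Y)-y(Y)|<2(d-1)$ for every slice $Y$.*

All lemmas and theorems are proved in the Appendix.

## Playing Time is Maximum Distance, up to a Constant

With $k=\|s-t\|_\infty$, we would like to play $(t-s)/k$ exactly $k$ times. Rounding this array disturbs its margins, and a careless repair creates entries outside $\{-1,0,1\}$. The key observation is that the repair can always be made either among the tokens that the move removes or among those that it creates.

**Lemma 4.** *Let $e_1,\dots,e_d\ge0$ and $e=\sum_i e_i$.*

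*(a) Let $S_0,T_0$ be $0/1$ tables with equal totals, whose margins in direction $i$ differ by at most $e_i$. There are $0/1$ tables $S,T$ with the same margins such that $\|S-S_0\|_*\le e$ and $\|T-T_0\|_*\le e$. Each common margin lies between the corresponding margins of $S_0$ and $T_0$.*

*(b) Let $u$ be a table. Prescribe nonnegative integer margins that add up to $u(X)$ in each direction and differ from those of $u$ by at most $e_i$ in direction $i$. Then some table $u'$ with these margins satisfies $\|u'-u\|_*\le e$.*

The move $T-S$ need not be legal at the current position. The following strategy uses a few flat moves to make it legal each time.

> **Algorithm 1: Playing from $s$ to $t$**
>
> *Input:* Distinct tables $s,t$ with the same margins, and $k=\|s-t\|_\infty$.
>
> *Output:* A sequence of legal moves from $s$ to $t$.
>
> 1. Subtract the entrywise minimum of $s$ and $t$ from both. Let $\mu$ be the remaining margins and $M$ the remaining total.
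> 2. Round $s/k$ and $t/k$ by Lemma 3, with total $\lfloor M/k\rfloor$. Apply Lemma 4(a) to obtain $0/1$ tables $S,T$ with common margins $\nu$.
> 3. For $r=1,\dots,k$, round $v_r=\frac{k-r}{k}s+\frac{r-1}{k}t$ by Lemma 3, with total $M-\lfloor M/k\rfloor$. Apply Lemma 4(b) to obtain a table $y_r$ with margins $\mu-\nu$.
> 4. Follow the route
> $$s\rightsquigarrow y_1+S\to y_1+T\rightsquigarrow y_2+S\to\cdots\to y_k+T\rightsquigarrow t,$$
> where $\to$ is the move $T-S$ and $\rightsquigarrow$ is a path from Lemma 2.

**Theorem 1.** *For every format and all tables $s,t$ with the same margins,*
$$\|s-t\|_\infty\le\operatorname{dist}(s,t)\le32(d-1)^3\,\|s-t\|_\infty .$$
*For $d=3$ the factor can be taken to be $193$. Algorithm 1 achieves these bounds.*

Consequently, if the nearest winning table of a 3-way game is at $\ell_\infty$-distance $\kappa$ from the start, then an optimal episode has between $\kappa$ and $193\kappa$ moves.

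Algorithm 1 uses only flat moves and repetitions of one further move. That further move cannot be dispensed with.

**Theorem 2.** *Let $R\ge2$ be an integer and $n=1+R+R^2$. There is a game on $n\times n\times n$ tables that can be won in one move, but cannot be won with fewer than $\sqrt R/5$ flat moves.*

The 3-way Gröbner basis of Wu and De Loera consists of 2-way moves inside a slice and liftings of 2-way moves. Each of them has zero line sums in some direction. Playing any number of its $\{0,\pm1\}$ elements with disjoint supports therefore amounts to at most three flat moves. Even this parallel play needs $\Omega(n^{1/4})$ rounds in the game of Theorem 2.

## Long Games Waste Almost No Moves

Let $\mathcal P$ be the polytope of real arrays with zero margins and entries in $[-1,1]$. The *stretch* $\sigma$ of the format is the least number such that
$$\mathcal P\subseteq\sigma\operatorname{conv}(\mathcal A).$$
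It is finite by Theorem 1. Word metrics on lattices are well known to be approximated by norms (Burago 1992). The next lemma is the version of this fact that respects nonnegativity.

**Lemma 5.** *If $s,t$ have the same margins, all at least $N^2$, then*
$$\operatorname{dist}(s,t)\le\sigma\|s-t\|_\infty+O(\sigma d^2N^2).$$
*There are such pairs with $\|s-t\|_\infty$ arbitrarily large and $\operatorname{dist}(s,t)\ge\sigma\|s-t\|_\infty$.*

So $\sigma$ is exactly the worst factor in long games. To bound it, we round a point of $\mathcal P$ to a unit array and then repair the margins.

The rounding trades errors in direction 2 against errors in the later directions. It does so by cutting long alternating paths, an idea used for matchings by Arora, Frieze and Kaplan (2002) and by Chekuri, Vondrák and Zenklusen (2011).

**Lemma 6.** *Let $v\in\mathcal P$, let $\phi$ be an array, and let $\ell\ge1$ be an integer. Give each slice $Y$ in direction 2 a weight $w_Y\ge0$. There is a unit array $a$ with $\phi\cdot a\ge\phi\cdot v$ such that:*

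1. *its margins in direction 1 are zero;*
2. *its margins in direction 2 lie in $\{-1,0,1\}$ and satisfy $\sum_Y w_Y|a(Y)|\le\frac1\ell\sum_Yw_Y$;*
3. *its other margins are at most $18d\ell$ in absolute value.*

The repair moves one unit of margin at a time, using a few well-spread random cells.

**Lemma 7.** *Let $a$ be a unit array whose average on every slice is at most $\gamma=10^{-5}d^{-2}$ in absolute value. Let $Y\ne Y'$ be parallel slices. There is a random unit array $a'$ with $a'(Y)=a(Y)-1$, $a'(Y')=a(Y')+1$, and all other margins unchanged, such that*
$$\Pr[a'(x)\ne a(x)]=\begin{cases}O(d^6/|Y|)&\text{if }x\in Y\cup Y',\\ O(d^6/N)&\text{otherwise.}\end{cases}$$

The two kinds of error in Lemma 6 cost about $n_2/(\ell N)$ and $\ell n_3/N$ to repair. These balance at $\ell\approx\sqrt{n_2/n_3}$. An alternating cycle of about that length shows that the loss is unavoidable.

**Theorem 3.** *There are absolute constants $C$ and $n_0$ such that every format with $d\ge3$ satisfies*
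$$\sigma\le1+Cd^8\,\frac{\sqrt{n_2n_3}}{N},$$
*and, if $n_2\ge n_0$, also*
$$\sigma\ge1+\frac{\sqrt{n_2n_3}}{129\,N}.$$

For $d=3$ and $n_2\ge n_0$ this gives $\sigma=1+\Theta\big(1/(n_1\sqrt{n_2n_3})\big)$. The excess is $\Theta(n^{-2})$ for $n\times n\times n$ tables and $\Theta(n^{-3/2})$ for $n\times n\times2$ tables. In particular, the 2-way formula fails for 3-way tables even up to an additive constant. On the other hand, $\sqrt{n_2n_3}/N\le2^{2-d}/n_1$. Hence $\sigma$ is bounded by one constant for all $d$, and $\sigma\to1$ along every sequence of formats with $N\to\infty$.

## Conclusions and Future Work

With all $\{0,\pm1\}$ moves available, the length of an optimal episode is determined, up to a factor depending only on $d$, by the $\ell_\infty$-distance to the nearest winning table. This gives a benchmark for agents trained on 3-way tables. Theorem 2 shows that an agent restricted to lifted 2-way moves cannot always meet it.

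Three questions remain open. We have not optimized the constant $193$ and do not know the best one. We do not know whether the factor in Theorem 1 can be made independent of $d$, as it is in long games. Finally, we do not know whether the additive term in Lemma 5 can be made independent of the format.

## Appendix

### Proofs of Lemmas 1–4

*Proof of Lemma 1.* Let $z=t-s$ and $k=\|z\|_\infty>0$. View $z$ as a matrix whose rows are the lines, and whose columns are the slices, in direction $i$. Its row and column sums vanish. By total unimodularity, the entries of $z/k$ can be rounded up or down to give an integer matrix $g$ with zero row and column sums. Slices in the other directions are unions of rows, so $g$ is a flat move.

Each entry of $g$ is zero or has the sign of $z$, and it is nonzero where $|z|=k$. Hence $s+g$ is a table at $\ell_\infty$-distance $k-1$ from $t$. Induct on $k$. ∎

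*Proof of Lemma 2.* Let $h=\|s-t\|_*$. Match the tokens of $s$ with those of $t$ in stages $j=d,d-1,\dots,1$. At stage $j$, match as many of the remaining tokens as possible inside each block of level $j$. Afterwards such a block $B$ contains $|s(B)-t(B)|\le h$ unmatched tokens. After stage 1 none remain.

For each matched pair, with cell $p$ in $s$ and cell $q$ in $t$, put a token on $(q_1,\dots,q_j,p_{j+1},\dots,p_d)$. Call the resulting table $u_j$. All the $u_j$ have the margins of $s$, and $u_1=s$, $u_d=t$. The tables $u_{j-1}$ and $u_j$ have the same line sums in direction $j$.

Between $u_{j-1}$ and $u_j$, only pairs still unmatched after stage $j$ can change position. Fix a cell $x$.

- A pair arriving at $x$ has $q$ in the level-$j$ block of $x$. There are at most $h$ of these.
- A pair leaving $x$ that was matched at stage $j-1$ has $p=x$. There are at most $h$ of these.
- Any other pair leaving $x$ was unmatched after stage $j-1$, and has $q$ in the level-$(j-1)$ block of $x$. There are at most $h$ of these, and none if $j=2$.

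Thus $\|u_2-u_1\|_\infty\le h$ and $\|u_j-u_{j-1}\|_\infty\le2h$ for $j\ge3$. Apply Lemma 1. ∎

*Proof of Lemma 3.* Suppose the current array has $f>0$ fractional entries. We vary only these entries, keeping two kinds of sums fixed.

The first kind are the sums on slices in directions $2,\dots,d$ that contain more than $2(d-1)$ fractional entries. There are fewer than $f/2$ such slices.

The second kind are all block sums that are currently integers. Remove from each such block its maximal proper sub-blocks with integer sum. This leaves disjoint sets with integer sums, and it is enough to fix those sums. Each set contains no fractional entry or at least two, so they impose at most $f/2$ equations.

There are fewer than $f$ equations in all, so a nonzero direction of motion exists. Choose its sign so that the total does not move away from $q$. Move until one more block, possibly a cell, has integer sum, and repeat.

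No block sum passes an integer, and the total ends at $q$. The sum on a slice in direction $i\ge2$ changes only once the slice has at most $2(d-1)$ fractional entries, each of which then changes by less than 1. Slices in direction 1 are blocks. ∎

*Proof of Lemma 4.* We treat the directions one at a time, shifting tokens along lines as in Ryser (1957). A shift in direction $i$ changes no margin in another direction.

For (a), start with $S=S_0$ and $T=T_0$. If their margins in direction $i$ differ, choose slices $Y,Y'$ in that direction with $S(Y)>T(Y)$ and $S(Y')<T(Y')$. Then
$$\big(S(Y)-S(Y')\big)+\big(T(Y')-T(Y)\big)>0 .$$
If the first term is positive, some line has a token of $S$ in $Y$ and none in $Y'$. Shift that token to $Y'$. Otherwise the second term is positive, and we can shift a token of $T$ from $Y'$ to an empty cell of $Y$. In both cases the tables remain $0/1$, and the gap between them shrinks by one on both $Y$ and $Y'$. The margins therefore meet between their initial values.

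For (b), shift any token from a slice with too many tokens to a parallel slice with too few, and repeat.

In both parts, a slice in direction $i$ takes part in at most $e_i$ shifts in that direction. A block of level less than $i$ is a union of lines in direction $i$ and is unaffected by them. Any other block lies in one slice in direction $i$, so its sum changes by at most $e_i$. ∎

### Proofs of Theorems 1 and 2

*Proof of Theorem 1.* A legal path stays legal when a fixed table is added to all its positions, so Step 1 is harmless. After it, all entries of $s$ and $t$ are at most $k$. The roundings $S_0,T_0$ in Step 2 are therefore $0/1$ tables with $S_0\le s$ and $T_0\le t$.

Their margins differ by at most $e_1=1$ in direction 1, and by at most $e_i=4d-5$ in the other directions. Put
$$h=2+(d-1)(4d-5)\le4(d-1)^2 .$$
Lemmas 3 and 4(a) give $\|S-s/k\|_*\le h$ and $\|T-t/k\|_*\le h$. Since $\nu$ lies between the margins of $S_0$ and $T_0$, we have $0\le\nu\le\mu$. For the same reason, $\nu$ is a floor or ceiling of $\mu/k$ in direction 1, and differs from $\mu/k$ by less than $2(d-1)$ in the other directions.

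The nonnegative array $v_r$ has margins $\mu-\mu/k$. Its rounding is thus a table whose margins differ from $\mu-\nu$ by at most the same numbers $e_i$, and the totals agree. So Step 3 is possible and $\|y_r-v_r\|_*\le h$.

Every position listed in Step 4 is a table with margins $\mu$, and $T-S$ is a move. Let $s_r=s+\frac rk(t-s)$. Then $v_r+s/k=s_{r-1}$ and $v_r+t/k=s_r$, so
$$\|y_r+S-s_{r-1}\|_*\le2h,\qquad\|y_r+T-s_r\|_*\le2h .$$
The $\|\cdot\|_*$-distances bridged by Lemma 2 add up to at most $2h+4h(k-1)+2h=4hk$. The path therefore has length at most
$$k+4h(2d-3)k\le32(d-1)^3k .$$
For $d=3$ we have $h=16$, and the left side is $193k$. ∎

*Proof of Theorem 2.* Give one index in $[n]$ height 0, give $R$ indices height 1, and give the other $R^2$ indices height 2. The *type* of a cell is its triple of heights, and its *height* is their sum.

Let $s$ have one token on each cell of types $(0,1,2)$, $(1,2,0)$, $(2,0,1)$. Let $t$ have one token on each cell of types $(0,2,1)$, $(2,1,0)$, $(1,0,2)$. In both tables, a slice whose index has height $b$ has sum $R^{3-b}$. Start at $s$ and forbid the $R^3$ cells of type $(0,1,2)$. The move $t-s$ wins.

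The margins determine the average height of a token, which is 3. There are $1$, $3R$ and $6R^2$ cells of heights 0, 1 and 2. They are initially empty, so after $j$ moves each holds at most $j$ tokens. The total deficit below height 3 is then at most $(3+6R+6R^2)j$. It equals the total excess, so it bounds the number of tokens above height 3. Hence at most $(4+9R+12R^2)j\le25R^2j$ tokens have height different from 3.

A flat move in direction 3 preserves the number of tokens with types of the form $(0,1,*)$. Among these types only $(0,1,2)$ has height 3. The other two directions are analogous. So the $j$th flat move lowers the number of forbidden tokens by at most $25R^2j$. A win in $L$ flat moves requires $R^3\le25R^2L^2$. ∎

### Proofs of Lemmas 5–7

*Proof of Lemma 5.* Remove any $N^2$ tokens from $s$. Use Lemma 4(b), with every $e_i=N^2$, to make each margin in direction $i$ exactly $N^2/n_i$ smaller than that of $s$. Then add $N$ to every entry. This gives a table $s'$ with the margins of $s$, all entries at least $N$, and $\|s'-s\|_*\le(d+2)N^2$. Define $t'$ in the same way.

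By Carathéodory's theorem, $t'-s'=\sum_{j=1}^N\lambda_jg_j$ with $g_j\in\mathcal A$, $\lambda_j\ge0$ and
$$\sum_j\lambda_j\le\sigma\|t'-s'\|_\infty\le\sigma\|s-t\|_\infty+2\sigma(d+2)N^2 .$$
Start at $s'$. As $\tau$ runs from 0 to 1, play $g_j$ whenever $\tau\lambda_j$ reaches a positive integer. Every entry stays within $N$ of the corresponding entry of $s'+\tau(t'-s')$, which is at least $N$, so all these moves are legal. The last position is within $N^2$ of $t'$ in the norm $\|\cdot\|_*$. Lemma 2 supplies the three missing connections with $O(d^2N^2)$ moves.

For the second claim, choose a vertex $v$ of $\mathcal P$ that lies in no smaller multiple of $\operatorname{conv}(\mathcal A)$ than $\sigma\operatorname{conv}(\mathcal A)$. It is rational and $\|v\|_\infty=1$. Take a large integer $k$ with $kv$ integral. Let $s$ have all entries equal to $k$, and let $t=s+kv$. Any expression of $kv$ as a sum of moves has at least $\sigma k$ terms. ∎

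*Proof of Lemma 6.* Starting from $v$, we repeatedly vary the fractional entries. Let $H$ be the bipartite multigraph whose edges are the currently fractional cells. Each edge joins its slice in direction 1 to its slice in direction 2, and isolated vertices are omitted.

Some slices in direction 2 will be *released*. All other slices in directions 1 and 2 keep sum zero, so they never have degree 1. Call a vertex *ordinary* if it is unreleased and has degree 2, and *special* otherwise.

*Releasing slices.* Whenever $H$ contains a path of $2\ell$ unmarked ordinary vertices, mark them all, and release the lightest of the $\ell$ slices in direction 2 among them. The marked paths are disjoint, so the released slices have total weight at most $\frac1\ell\sum w_Y$. A slice has two fractional entries when it is released, so its final sum lies in $\{-1,0,1\}$.

*Making progress.* Suppose $H$ has $f>0$ edges and no such path. The ordinary vertices induce disjoint paths and cycles, where a double edge counts as a cycle.

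An unreleased marked vertex can only lose its two edges together. Hence, if it is still in $H$, the part of its marked path leading to the released vertex is still in $H$ too. It follows that the induced cycles contain no marked vertex, and so have fewer than $2\ell$ vertices. On an induced path, marked vertices occur only among the first or last $2\ell-1$ vertices, so the path has at most $6\ell-3$ vertices.

Let $Z$ be the number of induced cycles and $E$ the sum of the degrees of the special vertices. Every edge lies on an induced cycle, or on one of $E/2$ walks that have special ends and ordinary interior vertices. Therefore
$$f\le3\ell E+2\ell Z .$$

There are $f-E/2$ ordinary vertices and at most $E/3$ unreleased special ones. Each of these vertices imposes one equation. Since $H$ is bipartite, each induced cycle gives one linear dependence among the equations. The directions of motion that preserve them form a space of dimension at least
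$$E/6+Z\ge f/(18\ell).$$

Fewer than $f/(18\ell)$ slices in directions $3,\dots,d$ contain more than $18d\ell$ fractional entries. So some nonzero direction of motion preserves their sums too. Choose its sign so that the inner product with $\phi$ does not decrease, and move until another entry becomes an integer.

The process ends with a unit array. A slice in direction $i\ge3$ changes its sum only once it has at most $18d\ell$ fractional entries, which gives the last property. ∎

*Proof of Lemma 7.* For parallel slices $U,V$, possibly equal, consider the lines in their direction. Each has one entry of $a$ in $U$ and one in $V$. Let $\rho(U,V)$ be the fraction of lines on which the product of these two entries is not 1. The function $\rho$ is symmetric and satisfies the triangle inequality.

Call a line *open from $U$ to $V$* if its entry in $U$ is nonnegative and its entry in $V$ is nonpositive. If $U\ne V$, we can *transfer* along such a line by subtracting 1 in $U$ and adding 1 in $V$. This keeps a unit array and changes only these two margins. We claim that
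$$\text{the fraction of lines open from }U\text{ to }V\text{ is at least }\big(\rho(U,V)-2\gamma\big)/3. \tag{1}$$
Let $p_+,p_-,p_0$ be the fractions of lines on which the entry in $U$ is larger, the entry in $U$ is smaller, and both entries are zero. Then $\rho=p_++p_-+p_0$, and the open fraction is $p_++p_0$. Comparing the two slice averages gives $2p_+-p_-\ge-2\gamma$, which proves (1).

Put $\alpha=4\gamma$. By (1), if $\rho(U,V)\ge\alpha$ then at least a fraction $\alpha/6$ of the lines is open. Let $i$ be the direction of $Y$, and let $W$ be a uniformly random slice in direction $i$.

*Case 1: $\rho(Y,Y')\ge\alpha$.* Choose a uniformly random line, conditioned on being open from $Y$ to $Y'$, and transfer along it.

*Case 2: $\rho(Y,Y')<\alpha$ and $\mathbb E\rho(Y,W)\ge3\alpha$.* With probability at least $\alpha$ we have $\rho(Y,W)\ge2\alpha$. For such $W$ we have $\rho(W,Y')\ge\alpha$. Also $W\ne Y,Y'$, because $\rho(Y,Y)\le\rho(Y,Y')<\alpha$.

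Choose $W$ and two lines independently and uniformly. Condition on $\rho(Y,W)\ge2\alpha$, on the first line being open from $Y$ to $W$, and on the second being open from $W$ to $Y'$. This event has probability at least $\alpha^3/36$. Make both transfers. If the lines coincide, the two changes in $W$ cancel.

*Case 3: $\rho(Y,Y')<\alpha$ and $\mathbb E\rho(Y,W)<3\alpha$.* Call a cell *good* if its entry is nonzero and equals the entries at its projections, along direction $i$, to $Y$ and to $Y'$. A uniformly random cell is good with probability at least $1-4\alpha$.

The entries at two independent uniform cells have product 1 with probability at most $(1+\gamma^2)/2\le2/3$. Pass from one cell to the other by changing one coordinate at a time. The union bound gives a direction $j$ in which independent uniform slices $U,V$ satisfy $\mathbb E\rho(U,V)\ge1/(3d)$.

Choose such $U,V$ and two independent uniform lines in direction $j$. By (1) and convexity, the first line is open from $U$ to $V$ and the second from $V$ to $U$ with probability at least
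$$\tfrac19\Big(\tfrac1{3d}-2\gamma\Big)^2\ge(18d)^{-2}.$$
Each of the four cells where the lines meet $U$ and $V$ is uniformly distributed. So with probability at least $(18d)^{-2}-16\alpha\ge\alpha$, both lines are open and all four cells are good. Condition on this event.

The four entries now form the pattern $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. We have $j\ne i$, since good cells on a line in direction $i$ have equal entries. The projections to $Y$ and to $Y'$ are therefore rectangles with the same pattern. Replace the rectangle in $Y'$ by zeros, which changes no margin. The line in direction $i$ through its first corner is now open from $Y$ to $Y'$. Transfer along it.

In every case we alter at most five cells and condition on an event of probability at least $\alpha^3/36$. Before conditioning, each of these cells is uniformly distributed in $Y$, in $Y'$, or in $X$. Since $\alpha^{-3}=O(d^6)$, the lemma follows. ∎

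### Proof of Theorem 3

*Upper bound.* Put $\varepsilon=\sqrt{n_2n_3}/N$ and $\ell=\lceil\sqrt{n_2/n_3}\,\rceil$. Since $\sigma$ is always finite, we may discard finitely many formats by enlarging $C$. Note that $\varepsilon\le n_2/N\le2^{2-d}/n_1$. So for each $\delta>0$, only finitely many formats, counting all $d$ together, have $d^8n_2/N>\delta$.

Take any linear functional on the space of arrays with zero margins. By linear programming duality it is represented by an array $\phi$ with
$$\|\phi\|_1=\max_{v\in\mathcal P}\phi\cdot v .$$
Give every slice $Y$ the weight
$$w_Y=\frac1{|Y|}\sum_{x\in Y}|\phi(x)|+\frac{\|\phi\|_1}{N}.$$
The weights in direction $i$ add up to $2n_i\|\phi\|_1/N$. Apply Lemma 6 to a maximizer $v$. It gives a unit array $a$ with $\phi\cdot a\ge\|\phi\|_1$ such that, summing over all slices,
$$\sum_Yw_Y|a(Y)|\le\Big(\frac{2n_2}{\ell}+36d^2\ell n_3\Big)\frac{\|\phi\|_1}{N}=O(d^2\varepsilon)\|\phi\|_1 .$$

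The slice averages of $a$ are at most $36dn_2/N$ in absolute value, which we may assume is at most $\gamma$. The total of $a$ is zero. So as long as some margin is nonzero, there are parallel slices with $a(Y)>0>a(Y')$, and we apply Lemma 7 to them. The margins only shrink in absolute value, so its hypothesis persists.

Each application changes $\phi\cdot a$ by $O(d^6)(w_Y+w_{Y'})$ in expectation, and each slice $Y$ is used exactly $|a(Y)|$ times, for the initial $a$. We end with a random move $g$ such that
$$\mathbb E\,\phi\cdot g\ge(1-\eta)\|\phi\|_1,\qquad\eta=O(d^8\varepsilon),$$
where $\eta$ does not depend on $\phi$. We may assume $\eta\le1/2$. As the functional was arbitrary, $(1-\eta)\mathcal P\subseteq\operatorname{conv}(\mathcal A)$, and so $\sigma\le1+2\eta$.

*Lower bound.* Now put $\ell=4\lceil\sqrt{n_2/n_3}\,\rceil$, and take $n_0$ large enough that $\ell\le n_2/2$. Let $\Gamma$ consist of the cells
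$$p_j=(j,j,1,1,\dots,1),\qquad q_j=(j,j+1,2,1,\dots,1)\qquad(1\le j\le\ell),$$
where $\ell+1$ is read as 1. Call the first $\ell$ slices in each of directions 1 and 2 the *cycle slices*. Each contains one cell $p_j$ and one cell $q_{j'}$, and they link $\Gamma$ into a single cycle. Let $F$ be the slice $x_3=1$. The cells outside $F$ and outside all cycle slices form a box $X'$ with $|X'|\ge N/8$.

We construct $v\in\mathcal P$ with entries $\pm1$ on $X\setminus(X'\cup\Gamma)$, and with entries at distance at least $1/4$ from the integers on $\Gamma$.

1. On $X\setminus X'$ start with the checkerboard $(-1)^{x_1+\dots+x_d}$. The checkerboard sums to $0$ or $\pm1$ on every product of intervals.

2. With $\tau$ still to be chosen, replace each $v(p_j)$ by $\tau$ or $\tau-1$, and each $v(q_j)$ by $-\tau$ or $1-\tau$. Each cycle slice then has an integer sum, independent of $\tau$, of absolute value at most 4. Going around the cycle, make the choices so that $2\ell-1$ of these sums are even. The last one is even too, because all $2\ell$ sums add up to $\ell(N/n_1+N/n_2)\equiv0$ modulo 2.

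3. In each cycle slice reverse at most two signs, at cells in no other cycle slice, to make its sum zero.

4. The sum on $F$ is now $\ell\tau$ plus an integer of size $O(\ell)$. Choose $\tau\in\{\frac12,\frac12+\frac1\ell\}$ to make it an even integer. Reverse $O(\ell)$ signs in $F$, outside the cycle slices, to make it zero. For large $n_0$ there are enough cells of each sign for this step and the previous one.

5. Only $O(\ell)$ entries differ from the checkerboard. Hence each slice $Y$ meeting $X'$ has $r_Y:=-v(Y\setminus X')=O(\ell)$. The slices missing $X'$ have sum zero, so in each direction the $r_Y$ add up to the same number $r=-v(X\setminus X')=O(\ell)$. For $x\in X'$ put
$$v(x)=\sum_{Y\ni x}\frac{r_Y}{|Y\cap X'|}-\frac{(d-1)r}{|X'|}.$$
Then $v(Y\cap X')=r_Y$, so all margins vanish. Since $|Y\cap X'|\ge2^{d-5}n_2$ and $\ell\le8\sqrt{n_2}$, these entries lie in $[-1,1]$ when $n_0$ is a large enough absolute constant.

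Let $\phi=\ell v$ on the cells of the cycle slices outside $\Gamma$. Let $\phi=v$ on the cells of $F$ outside the cycle slices, and let $\phi=0$ elsewhere. Then
$$\phi\cdot v=\|\phi\|_1\le\frac{2\ell^2N}{n_2}+\frac N{n_3}\le\frac{129N}{n_3}.$$
For every move $g$ we have $\phi\cdot(v-g)=\sum_x|\phi(x)|\,|v(x)-g(x)|$. We show that this is at least $\ell/4$.

If $g$ differs from $v$ at a cell of a cycle slice outside $\Gamma$, that cell alone contributes at least $\ell$. Otherwise the zero margins force $g-v$ to take one value $\xi$ on all the $p_j$ and the value $-\xi$ on all the $q_j$. Here $|\xi|\ge1/4$, because $g$ is integral and $\tau\in[\frac12,\frac34]$. The slice $F$ contains every $p_j$ and no $q_j$, and $(g-v)(F)=0$. So the cells of $F$ outside the cycle slices contribute at least $\ell/4$.

Thus $\phi\cdot g\le\|\phi\|_1-\ell/4$ for every move $g$, while $\phi\cdot v=\|\phi\|_1$. Therefore
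$$\sigma\ge1+\frac{\ell}{4\|\phi\|_1}\ge1+\frac{\sqrt{n_2n_3}}{129\,N}.\qquad∎$$
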